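\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\Med}{Med}

\begin{document}
\title{Minimax Regression on Markov Samples\\ beyond the Huber Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov subsampling produces dependent data, often with heavy-tailed errors. For a chain with absolute spectral gap $1-\lambda$ and errors with $1+\delta\le2$ moments, Gong et al.\ state that Huber regression has error of order $(1-\lambda)^{-1}((d+t)/n)^{\delta/(1+\delta)}$ with confidence $1-2e^{-t}$. We show that the minimax rate is $(T(d+t)/n)^{\delta/(1+\delta)}$, where $T\le(1-\lambda)^{-1}$ is the relaxation time. A sliding-window estimator attains this rate with two moments on the covariates and without knowing $T$, $\delta$, the noise level or the covariance. Its bound adapts to the actual dependence: $T$ drops out for martingale errors, and under finite variance the leading term is set by the long-run covariance. We also determine the worst-case rate of Huber regression with bounded covariates. With the best deterministic threshold it is $(T(d+t\sqrt d)/n)^{\delta/(1+\delta)}$. Thus, unlike in the independent case, no threshold makes Huber regression minimax at high confidence.
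\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} data sets are often processed through a much smaller working sample, and a Markov chain is a convenient way to select one. The selected observations are dependent, and their errors may be heavy-tailed. An estimator used on them should have small deviations despite both features. It should also work without the spectral gap and the tail index, which are rarely known.

The usual remedy for heavy tails is the Huber loss \cite{huber}. For independent data with sub-Gaussian covariates, Sun, Zhou and Fan \cite{szf} obtained the rate $((d+t)/n)^{\delta/(1+\delta)}$. Tajdini et al.\ \cite{tlsj} recently proved that this rate is minimax. They attained it without knowing $\delta$, under fourth moments of the covariates and with at least order $dt$ samples. For Markov data, Fan, Guo and Jiang \cite{fgj} analyzed sparse Huber regression with conditionally independent errors, discounting the sample size by $(1-\lambda)/(1+\lambda)$. Gong et al.\ \cite{gong} introduced Markov subsampling based on the Huber criterion, and their main theorem multiplies the independent rate by a factor of order $(1-\lambda)^{-1}$. In both papers the threshold depends on $\lambda$ and $\delta$.

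More is known for least squares under lighter tails. Bresler et al.\ \cite{bjnnw} showed that the mixing time enters the minimax risk of bounded misspecified problems, but not of problems with independent noise. Ziemann et al.\ \cite{ztpm} recovered the noise level of the central limit theorem for $\beta$-mixing data with at least four moments, after a burn-in polynomial in $e^t$. Median-of-means methods for $\alpha$-mixing sequences are studied in \cite{lt}.

We improve the main theorem of \cite{gong} and supply the lower bounds that were left open there. The results are the following.
\begin{itemize}
\item A sliding-window estimator has error $O((T(d+t)/n)^{\delta/(1+\delta)})$, where $T\le(1-\lambda)^{-1}$ can be finite even if $\lambda=1$. Its only input besides the data is $t$, and the covariates need only two moments. The bound follows from a sharper one that adapts to the given chain (Theorem~\ref{th:main}). There is a polynomial-time version when the covariance is known up to a constant factor (Theorem~\ref{th:alg}).
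\item No estimator has a better rate in $n$, $d$, $t$ or $T$ (Theorem~\ref{th:lower}).
\item For optimally tuned Huber regression, $d+t$ must be replaced by $d+t\sqrt d$, and this is exact (Theorem~\ref{th:huber}). In particular, the bound stated in \cite{gong} does not follow from the assumptions made there when $t\gg\sqrt d$.
\end{itemize}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} proves its guarantees, Section~\ref{sec:lower} treats lower bounds and Huber regression, and Section~\ref{sec:dis} discusses limitations.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_A=(u^\top Au)^{1/2}$, and $\|f\|_p$ for the norm of $L^p(\pi)$. The median of $N$ numbers is the $\lceil N/2\rceil$-th smallest. The vector $G\sim N(0,I_d)$ is independent of everything else, and $\E_G$ integrates over $G$ only. The letters $C,c$ denote positive universal constants that may change from line to line, and $C_\delta,c_\delta$ depend only on $\delta$. Throughout, $t\ge1$ and
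\[
0<\delta\le1,\qquad p=1+\delta,\qquad \gamma=\delta/(1+\delta).
\]
Errors with more than two moments are covered by $\delta=1$.

Let $P$ be a Markov operator with invariant law $\pi$, and let $L^2_0$ be the mean-zero subspace of $L^2(\pi)$. The absolute spectral gap is $1-\lambda$, where $\lambda$ is the norm of $P$ on $L^2_0$.

\begin{definition}[Chatterjee \cite{chat}]
For $T\ge1$, the chain has \emph{relaxation time at most $T$} if $\|h\|_2\le T\|(I-P)h\|_2$ for all $h\in L^2_0$.
\end{definition}

If $\lambda<1$, one can take $T=(1-\lambda)^{-1}$. Every irreducible finite chain, periodic or not, has a finite $T$.

\subsection{Huber Regression}
We observe $y_i=\ip{x_i}{\beta^*}+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\R^d$ and $\Sigma=\E x_1x_1^\top$. In a subsampling problem, $n$ is the subsample size. Let $\varphi_\tau(z)=\operatorname{sign}(z)\min\{|z|,\tau\}$ and $\ell_\tau(z)=\int_0^z\varphi_\tau$. The Huber estimator $\beta_\tau$ is any minimizer of
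\[
L_\tau(\beta)=\frac1n\sum_{i=1}^n\ell_\tau(y_i-\ip{x_i}{\beta}).
\]
Theorem 1 of \cite{gong} assumes a stationary chain with $\lambda<1$, bounded covariates, and conditionally centered errors with bounded conditional $p$-th moments. Its proof also uses sub-Gaussian marginals of $\Sigma^{-1/2}x$. For $\lambda>0$ and a threshold depending on $(\lambda,\delta,n,d,t)$, it states that with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:old}
\|\beta_\tau-\beta^*\|\lesssim\frac{1}{1-\lambda}\Big(\frac{d+t}{n}\Big)^{\gamma},
\end{equation}
up to constants describing the design and the noise level.

\section{Robust Regression based on Sliding Windows}\label{sec:method}

A chain can stay near one unfavorable observation for a long time, and a loss applied to each residual separately counts every such step. We therefore judge a candidate $\beta$ on whole stretches of the trajectory. The construction has three parts.

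\begin{itemize}
\item \textbf{Window scores.} Fix a length $B$ and put $N=n-B+1$. For $1\le k\le N$, let
\[
A_k=\frac1B\sum_{i=k}^{k+B-1}x_ix_i^\top,\qquad
g_k(\beta)=\frac1B\sum_{i=k}^{k+B-1}(y_i-\ip{x_i}{\beta})x_i .
\]
The windows overlap, as in the moving block bootstrap \cite{kunsch}. This lets us treat periodic chains, whose disjoint blocks need not form an ergodic sequence.

\item \textbf{Median criterion.} The \emph{window estimator} $\hat\beta_B$ is any minimizer of
\[
\mathcal C(\beta)=\sup_{u\ne0}\ \Med_{k\le N}\frac{|\ip{g_k(\beta)}{u}|}{\|u\|_{A_k}},\qquad 0/0:=0,
\]
and is $0$ if there is no minimizer. The squared ratio is the largest decrease in the mean squared residual of window $k$ obtainable by moving $\beta$ along $u$. The criterion is thus a self-normalized relative of the median-of-means procedures in \cite{lm,ll}.

\item \textbf{Spectral reweighting.} Algorithm~\ref{alg} is a tractable substitute for minimizing $\mathcal C$. It applies the reweighting idea of \cite{dl,dep} to the window scores. Put
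\[
\mathcal W=\Big\{w\in[0,2/N]^N:\sum_kw_k=1\Big\},\qquad M_w(\beta)=\sum_kw_kg_k(\beta)g_k(\beta)^\top .
\]
Each iteration solves one semidefinite program of polynomial size to within a factor $2$.
\end{itemize}

\begin{algorithm}[h]
\caption{Window regression by spectral reweighting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the sample, length $B$, matrix $H\succ0$, step size $\eta$, number of iterations $J$.
\STATE Compute a pilot $\beta^{(0)}$ solving the normal equations $\sum_kg_k(\beta)=0$.
\FOR{$j=0,\dots,J-1$}
\STATE Find $w\in\mathcal W$ minimizing $\|H^{-1/2}M_w(\beta^{(j)})H^{-1/2}\|$ up to a factor $2$.
\STATE Set $\beta^{(j+1)}=\beta^{(j)}+\eta H^{-1}\sum_kw_kg_k(\beta^{(j)})$.
\ENDFOR
\STATE \textbf{Output:} $\beta^{(J)}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Assessments of the Window Estimator}\label{sec:theory}

We use the following conditions, in which $(x,\varepsilon)=(x_1,\varepsilon_1)$.

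\begin{assumption}[Chain]\label{a1}
$(Z_i)$ is a stationary Markov chain on a standard Borel space with relaxation time at most $T$, and $(x_i,y_i)$ is a fixed measurable function of $Z_i$.
\end{assumption}

\begin{assumption}[Covariates]\label{a2}
$\Sigma$ is finite and positive definite, and $\nu\ge1$ satisfies $\E\min\{4\ip xu^2,\nu\}\ge1$ whenever $\|u\|_\Sigma=1$.
\end{assumption}

\begin{assumption}[Errors]\label{a3}
$\E[\varepsilon x]=0$, and $\E|\varepsilon\ip xu|^p\le\sigma^p$ whenever $\|u\|_\Sigma=1$.
\end{assumption}

A finite $\nu$ exists for every finite $\Sigma\succ0$, because $\E(4\|\Sigma^{-1/2}x\|^2-\nu)_+\to0$ as $\nu\to\infty$. If $\E\ip xu^4\le K_4\|u\|_\Sigma^4$ for all $u$, then $\nu=2K_4$ works, by $\min\{z,\nu\}\ge z-z^2/(4\nu)$. So $\nu$ is a constant for sub-Gaussian designs. Assumption~\ref{a3} is implied by the condition used in \cite{gong,szf,tlsj},
\begin{equation}\label{eq:cond}
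\E[\varepsilon\mid x]=0,\qquad \E[|\varepsilon|^p\mid x]\le\sigma^p .
\end{equation}

All the estimators are equivariant under linear changes of the covariates, with $H$ transformed like $\Sigma$. \emph{We therefore take $\Sigma=I$ in all lemmas, propositions and proofs.} Let $W_k=(Z_k,\dots,Z_{k+B-1})$, let $\pi_B$ be its law, and write $\hat\pi f=N^{-1}\sum_{k\le N}f(W_k)$. With $\xi_k=\Sigma^{-1/2}g_k(\beta^*)$, the noise level at window length $B$ is
\begin{equation}\label{eq:rho}
\rho_B=\sup_{\|u\|=1}\E|\ip{\xi_1}{u}|+\sqrt{B/n}\;\E\|\xi_1\| .
\end{equation}
Since $\|\xi_1\|\le2\E_G|\ip{\xi_1}G|$, we have
\begin{equation}\label{eq:strong}
\E\|\xi_1\|\le2\sqrt d\,\sup_{\|u\|=1}\E|\ip{\xi_1}{u}| .
\end{equation}

Three lemmas prepare the main result. Lemma~\ref{l:mom} bounds averages within a window, Lemma~\ref{l:pb} bounds averages across windows, and Lemma~\ref{l:count} counts atypical windows in all directions at once.

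\begin{lemma}\label{l:mom}
Under Assumption~\ref{a1}, let $\pi f=0$ and $S=B^{-1}\sum_{i\le B}f(Z_i)$. Then, whenever the right-hand sides are finite,
\[
\Big\|\sum_{j=1}^lP^jf\Big\|_2\le2T\|f\|_2\ \ (l\ge1),\qquad
\E S^2\le\frac{5T}{B}\|f\|_2^2,\qquad
\E|S|\le5\Big(\frac TB\Big)^\gamma\|f\|_p .
\]
\end{lemma}
\begin{IEEEproof}
The first bound follows from $(I-P)\sum_{j=1}^lP^jf=Pf-P^{l+1}f$. The second then follows from
$B^2\E S^2=B\|f\|_2^2+2\sum_{l=1}^{B-1}\ip{f}{\sum_{j=1}^lP^jf}$.
For the third, let $\|f\|_p=1$ and $M=(B/T)^{1/p}$. Split $f$ into the centered versions of $f\ind_{|f|\le M}$ and $f\ind_{|f|>M}$. This gives
$\E|S|\le(5TM^{2-p}/B)^{1/2}+2M^{1-p}\le5M^{1-p}$.
\end{IEEEproof}

Bernstein-type inequalities for a single function of the chain are known under the absolute gap \cite{jsf} and under Assumption~\ref{a1} \cite{hl,zhu}. We need a uniform version for overlapping windows and prove it directly. The argument is in the spirit of transportation-information inequalities \cite{ggw}, combined with PAC-Bayesian Gaussian smoothing \cite{cg}.

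\begin{lemma}\label{l:pb}
Under Assumption~\ref{a1}, let $B\le n/2$, $a=8(B+4T)/n$ and $K\ge t$. Let $f_\theta(w)$ be jointly measurable in $\theta\in\R^d$ and the window $w$, with $|f_\theta|\le M$. Fix $0<\eta\le1/(2M)$. With probability at least $1-e^{-t}$, for all unit vectors $u$ and with $\theta=u+G/\sqrt K$,
\[
\E_G\,\hat\pi f_\theta\le\E_G\,\pi_Bf_\theta+\eta\,\E_G\,\pi_Bf_\theta^2+4aK/\eta .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: an entropy inequality.} Let $Q$ be a law of the trajectory whose log-density with respect to $\PP$ is bounded, and let $D=\KL(Q\|\PP)$. Let $q_k$ be the density of $W_k$ under $Q$ with respect to $\pi_B$. Put $h=(N^{-1}\sum_kq_k)^{1/2}$, $F=h-\pi_Bh$ and $V=\pi_BF^2$. We claim that
\begin{equation}\label{eq:ent}
V\le a(D+1/2).
\end{equation}

Let $f_-(z)=\E[F(W_1)\mid Z_B=z]$ and $f_+(z)=\E[F(W_1)\mid Z_1=z]$. The Markov property gives $\E F(W_1)F(W_{B+l})=\ip{f_-}{P^lf_+}$. By Lemma~\ref{l:mom}, the average of these numbers over $1\le l\le\lceil4T\rceil$ is at most $V/2$. Hence there is a lag $1\le j\le B+4T$ for which $(W,W')=(W_1,W_{1+j})$ satisfies
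\begin{equation}\label{eq:lag}
V\le\E(h(W)-h(W'))^2 .
\end{equation}

For $k\le N-j$, let $q_{k,k+j}$ be the density of $(W_k,W_{k+j})$ under $Q$ with respect to the law of $(W,W')$. Put
\[
a_k=\E_Q\log\frac{q_{k,k+j}}{q_k},\qquad b_k=\E_Q\log\frac{q_{k,k+j}}{q_{k+j}},
\]
where each density is evaluated at its own windows. Let $k_0<\dots<k_m$ be a residue class modulo $j$ in $\{1,\dots,N\}$. Since $(W_k)$ is Markov under $\PP$, the function
$\tilde q=q_{k_0}\prod_{i<m}q_{k_i,k_{i+1}}/q_{k_i}$ has $\PP$-mean one. Therefore
\[
D\ge\E_Q\log\tilde q=\E_Q\log q_{k_0}+\sum_{i<m}a_{k_i}=\E_Q\log q_{k_m}+\sum_{i<m}b_{k_i}.
\]
As $\E_Q\log q_k\ge0$, summing over the classes gives $\sum_k(a_k+b_k)\le2jD$.

The functions $q_{k,k+j}(W,W')$, $q_k(W)$ and $q_{k+j}(W')$ are probability densities with respect to the same law. Relative entropy dominates the squared $L^2$ distance between square roots of densities, so
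\[
\E\Big(\sqrt{q_k(W)}-\sqrt{q_{k+j}(W')}\Big)^2\le2(a_k+b_k).
\]
For the at most $j$ indices $k>N-j$, read $k+j$ modulo $N$ and bound the left side by $2$. The reverse triangle inequality in $\R^N$ now yields $N\E(h(W)-h(W'))^2\le4jD+2j$. Together with \eqref{eq:lag} and $N\ge n/2$, this proves \eqref{eq:ent}.

\emph{Step 2: exponential moments.} Let $|f|\le M$, $\bar f=f-\pi_Bf$, $v^2=\pi_Bf^2$ and $s=\eta/(2a)$. Take $dQ\propto e^{s\hat\pi\bar f}d\PP$. Expanding $h=\pi_Bh+F$, with $0\le\pi_Bh\le1$, gives
$\E_Q\hat\pi\bar f=\pi_B(\bar fh^2)\le2v\sqrt V+2MV$. By \eqref{eq:ent} and $2Ms\le1/(2a)$,
\[
\log\E e^{s\hat\pi\bar f}=s\E_Q\hat\pi\bar f-D\le2sv\sqrt V-\frac V{2a}+\frac12\le s\eta v^2+\frac12 .
\]

\emph{Step 3: all directions.} Let $\mu_u=N(u,I/K)$. By Step 2, Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$,
\[
\int\exp\big(s\hat\pi\bar f_\theta-s\eta\,\pi_Bf_\theta^2\big)\,d\mu_0(\theta)\le e^{t+1/2}.
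\]
Apply $\int\Phi\,d\mu_u\le\KL(\mu_u\|\mu_0)+\log\int e^\Phi d\mu_0$ to the exponent. Since $\KL(\mu_u\|\mu_0)=K/2$ and $K/2+t+1/2\le2K$, dividing by $s$ finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{l:count}
With $B,a,K$ as in Lemma~\ref{l:pb}, let $m(w,\cdot)$ be a seminorm on $\R^d$ depending measurably on the window $w$. Let $S$ be a half-line, $r>0$ and $S^r=S+[-r,r]$. With probability at least $1-e^{-t}$, for all unit vectors $u$,
\[
\frac{\#\{k:m(W_k,u)\in S\}}N\le2\PP\{m(W_1,u)\in S^{2r}\}+\frac{3\E m(W_1,G)}{r\sqrt K}+16aK .
\]
\end{lemma}
\begin{IEEEproof}
Put $\phi(w)=\PP\{m(w,G)>r\sqrt K\}$ and $f_\theta(w)=\frac12(\ind\{m(w,\theta)\in S^r\}+\phi(w))$. Since $|m(w,\theta)-m(w,u)|\le m(w,G)/\sqrt K$,
\[
\ind\{m(w,u)\in S\}\le2\E_Gf_\theta(w)\le\ind\{m(w,u)\in S^{2r}\}+2\phi(w).
\]
Apply Lemma~\ref{l:pb} with $M=1$ and $\eta=1/2$, use $f_\theta^2\le f_\theta$, and bound $\pi_B\phi$ by Markov's inequality.
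\end{IEEEproof}

Proposition~\ref{p:design} is a windowed form of the small-ball method \cite{men}. Proposition~\ref{p:noise} gives the upper bounds that accompany it. In both, the exceptional windows may depend on $u$.

\begin{proposition}\label{p:design}
Under Assumption~\ref{a1}, let $s\in\{1,2\}$, $0<\kappa\le1$ and $\nu'\ge1$. Let $\tilde x_i\in\R^d$ be a fixed function of $Z_i$ such that, for all unit $u$,
\[
\E\ip{\tilde x_1}u^2\le1,\qquad\E\min\{|\ip{\tilde x_1}u/\kappa|^s,\nu'\}\ge1 .
\]
Suppose that $n\ge C\nu'\kappa^{-2}T(d+t)$ and $C\nu'T\le B\le n$. With probability at least $1-e^{-t}$, for every unit $u$, all but at most $N/8$ windows satisfy
\[
\Big(\frac1B\sum_{i=k}^{k+B-1}|\ip{\tilde x_i}u|^s\Big)^{1/s}\ge\frac\kappa{16}.
\]
\end{proposition}
\begin{IEEEproof}
Consider first short windows of length $b=\lceil C'\nu'T\rceil$, with the seminorm $m=(b^{-1}\sum_i|\ip{\tilde x_i}u|^s)^{1/s}$. Its expectation at $G$ is at most $\sqrt d$. The variable $Y=\min\{|\ip{\tilde x_1}u/\kappa|^s,\nu'\}$ satisfies $\E Y\ge1$ and $\E Y^2\le\nu'\E Y$. If $m\le\kappa/2$, the window average of $Y$ is at most $\E Y/2$. By Lemma~\ref{l:mom} and Chebyshev's inequality, this has probability at most $20\nu'T/b$.

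Call a short window bad if $m\le\kappa/4$. Apply Lemma~\ref{l:count} with $r=\kappa/8$ and $K=C'\kappa^{-2}(d+t)$. For all unit $u$, the fraction of bad short windows is at most
\[
\frac{40\nu'T}{b}+\frac{24\sqrt d}{\kappa\sqrt K}+\frac{128(b+4T)K}{n}\le\frac1{32},
\]
if $C'$ and then $C$ are large enough. We may also assume $B\ge2b$.

Each long window contains $B'=B-b+1\ge B/2$ short windows. There are $N+B'-1$ short windows, and each lies in at most $\min\{N,B'\}$ long ones. So at most $NB'/16$ pairs consist of a long window and a bad short window inside it. Hence at most $N/8$ long windows contain more than $B'/2$ bad ones. In any other long window, $\sum_i|\ip{\tilde x_i}u|^s$ is at least the sum of $m^s$ over its short windows. That sum is at least $(B'/2)(\kappa/4)^s\ge B(\kappa/16)^s$.
\end{IEEEproof}

\begin{proposition}\label{p:noise}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, $B\ge T$ and $0<\epsilon\le1/8$. Put $C_0=10240$ and $r_\epsilon=864\,\epsilon^{-3/2}\rho_B$. Each of the following holds with probability at least $1-e^{-t}$.
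\begin{itemize}
\item[(a)] If $B\le\epsilon n/(1280t)$, then for every unit $u$ at most $\epsilon N$ windows have $|\ip{\xi_k}u|>r_\epsilon$.
\item[(b)] If $B\le n/(C_0(d+t))$, then for every unit $u$ at most $N/8$ windows have $\|u\|_{A_k}>256$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Use Lemma~\ref{l:count} with $S=(4r,\infty)$, noting that $16a\le640B/n$. Part (a) is trivial if $\rho_B=0$. Otherwise take $m(W_k,u)=|\ip{\xi_k}u|$, $K=\epsilon n/(1280B)$ and $r=r_\epsilon/4$. The resulting bound is at most $108\rho_B/(r\sqrt\epsilon)+\epsilon/2=\epsilon$. For (b), take $m(W_k,u)=\|u\|_{A_k}$, $K=d+t$ and $r=64$. The bound is at most $1/64+3/64+1/16$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $n\ge C\nu T(d+t)$. Let $K_0\in[t,d+t]$ and $B=\lfloor n/(C_0K_0)\rfloor$. With probability at least $1-2e^{-t}$,
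\begin{equation}\label{eq:main}
\|\hat\beta_B-\beta^*\|_\Sigma\le C\rho_B .
\end{equation}
In particular, the following bounds hold with this probability.
\begin{itemize}
\item[(i)] If $K_0=d+t$, then
\[
\|\hat\beta_B-\beta^*\|_\Sigma\le C\sigma\Big(\frac{T(d+t)}n\Big)^{\frac\delta{1+\delta}}.
\]
\item[(ii)] If $K_0=d+t$ and $(\varepsilon_ix_i)$ is a martingale difference sequence, then
\[
\|\hat\beta_B-\beta^*\|_\Sigma\le C\sigma\Big(\frac{d+t}n\Big)^{\frac\delta{1+\delta}}.
\]
\item[(iii)] If $K_0=t$ and $\delta=1$, then $\Gamma=\lim_m m^{-1}\operatorname{Cov}(\sum_{i\le m}\varepsilon_i\Sigma^{-1/2}x_i)$ exists and
\[
\|\hat\beta_B-\beta^*\|_\Sigma\le C\sqrt{\frac{\tr\Gamma+t\|\Gamma\|}n}+C\sigma\frac{T\sqrt{t(d+t)}}n .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The sample size condition makes $B$ at least a large multiple of $\nu T$. Apply Proposition~\ref{p:design} with $\tilde x=x$, $s=2$, $\kappa=1/2$ and $\nu'=\nu$, and Proposition~\ref{p:noise}(a) with $\epsilon=1/8$. Write $r=r_{1/8}$. With probability at least $1-2e^{-t}$, for every unit $u$ at least $3N/4$ windows satisfy both
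\[
\|u\|_{A_k}\ge1/32\quad\text{and}\quad|\ip{\xi_k}u|\le r .
\]
On this event $\mathcal C(\beta^*)\le32r$. For $\Delta=\beta-\beta^*\ne0$ we have $g_k(\beta)=\xi_k-A_k\Delta$, and the direction $u=\Delta/\|\Delta\|$ gives
\[
\mathcal C(\beta)\ge\|\Delta\|/32-32r .
\]
The function $\mathcal C$ is Lipschitz with constant $\max_k\|A_k\|^{1/2}$. So it has a minimizer, and every minimizer satisfies $\|\Delta\|\le2048r$. This is \eqref{eq:main}.

If $K_0=d+t$, then $B\le n/d$, and \eqref{eq:strong} gives $\rho_B\le3\sup_{\|u\|=1}\E|\ip{\xi_1}u|$. Lemma~\ref{l:mom} bounds this supremum by $5\sigma(T/B)^\gamma$, which proves (i). For martingale differences $D_i$ and $1\le p\le2$, the von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_iD_i|^p\le2\sum_i\E|D_i|^p$. It bounds the supremum by $2\sigma B^{-\gamma}$, which proves (ii).

For (iii), note that $I-P$ is bounded below on $L_0^2$. A Hilbert space contraction and its adjoint have the same fixed vectors, so $I-P$ also has dense range and is invertible. Solve $(I-P)h=\varepsilon x$ coordinatewise. Then $\|\ip hu\|_2\le T\sigma$ for unit $u$, and
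\[
B\xi_1=\sum_{i=1}^B\big(h(Z_{i+1})-Ph(Z_i)\big)+h(Z_1)-h(Z_{B+1}).
\]
The summands are stationary martingale differences, and the remainder is bounded in $L^2$. So $\Gamma$ exists and is the covariance of one summand. Consequently
\[
\E|\ip{\xi_1}u|\le\sqrt{\frac{\|\Gamma\|}B}+\frac{2T\sigma}B,\qquad
\E\|\xi_1\|\le\sqrt{\frac{\tr\Gamma}B}+\frac{2T\sigma\sqrt d}B .
\]
Insert these bounds and $B\asymp n/t$ in \eqref{eq:rho}.
\end{IEEEproof}

\begin{remark}
Part (i) replaces the factor $(1-\lambda)^{-1}$ in \eqref{eq:old} by at most $(1-\lambda)^{-\delta/(1+\delta)}$. It needs neither an absolute gap nor bounded covariates, and the estimator does not use $T,\delta,\sigma,\nu$ or $\Sigma$. Euclidean bounds follow on dividing by $\lambda_{\min}(\Sigma)^{1/2}$. For independent data, (i) gives the estimation rate of \cite{tlsj} from $CK_4(d+t)$ samples, where that paper requires at least order $K_4^2dt$.
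\end{remark}

\begin{remark}
Suppose the errors are centered and independent given an underlying chain, with law depending on the current state, as in \cite{fgj}. Adding $\varepsilon_i$ to the state does not increase $\lambda$, and (ii) applies. In the low-dimensional problem, the discount of \cite{fgj} therefore moves from the error bound to the sample size condition. Part (iii) has a leading term of the form found in \cite{ztpm}. It uses only second moments, and its last term is dominated once $n\ge\sigma^2T^2(d+t)/\|\Gamma\|$. For stationary Markov data, the burn-in is thus linear in $t$ rather than exponential.
\end{remark}

\begin{theorem}\label{th:alg}
There are universal constants $C_1,C,\eta>0$ with the following property. Suppose Assumptions~\ref{a1}--\ref{a3} hold, $\Sigma\preceq H\preceq\chi\Sigma$ and $n\ge C\chi\nu T(d+t)$. Run Algorithm~\ref{alg} with step size $\eta$, $B=\lfloor n/(C_1\chi(d+t))\rfloor$ and $J=\lceil C\chi(d+t)\rceil$. With probability at least $1-4e^{-t}$,
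\[
\|\beta^{(J)}-\beta^*\|_\Sigma\le C\chi^2\rho_B .
\]
Hence $\beta^{(J)}$ satisfies the bounds (i) and (ii) of Theorem~\ref{th:main}, with constants depending only on $\chi$.
\end{theorem}
\begin{IEEEproof}
Put $c_0=2^{-10}$, $C_2=100\cdot2^{16}$, $\epsilon=c_0^2/(64C_2^2\chi)$, $\eta=c_0/(32C_2^2)$ and $r=r_\epsilon$. We work on the event of Proposition~\ref{p:design}, applied as in Theorem~\ref{th:main}, and on both events of Proposition~\ref{p:noise}. Fix any $\beta$, and write $\Delta=\beta-\beta^*$, $g_k=g_k(\beta)$, $M_w=M_w(\beta)$ and $\Lambda=C_2(r+\|\Delta\|)$.

\emph{Good weights exist.} For every unit $u$, all but at most $3N/8$ windows satisfy
\begin{equation}\label{eq:rankone}
|\ip{g_k}u|\le|\ip{\xi_k}u|+\|u\|_{A_k}\|\Delta\|_{A_k}\le\Lambda/100 .
\end{equation}
We use Gaussian rounding as in \cite{dl}. Let $U\succeq0$ have trace one, and let $v\sim N(0,U)$. If $g_k^\top Ug_k>\Lambda^2$, then $|\ip{g_k}v|>\Lambda/10$ with probability at least $0.9$. Also $\|v\|\le10$ with probability at least $0.99$. If more than $N/2$ indices had $g_k^\top Ug_k>\Lambda^2$, the direction $v/\|v\|$ would on average violate \eqref{eq:rankone} in at least $0.89N/2>3N/8$ windows, which is impossible. Uniform weights on the other indices therefore lie in $\mathcal W$ and give $\tr(UM_w)\le\Lambda^2$. By the minimax theorem, some $w\in\mathcal W$ has $M_w\preceq\Lambda^2I\preceq\Lambda^2H$.

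\emph{One step contracts.} The weights chosen by the algorithm thus satisfy $M_w\preceq2\Lambda^2H\preceq2\chi\Lambda^2I$. Put $\bar g=\sum_kw_kg_k$. Since $\bar g\bar g^\top\preceq M_w$, we have $\bar g^\top H^{-1}\bar g\le2\Lambda^2$.

The windows with $|\ip{\xi_k}\Delta|>r\|\Delta\|$ have total weight at most $2\epsilon\le1/4$. Those with $\|\Delta\|_{A_k}^2<c_0\|\Delta\|^2$ have total weight at most $1/4$. Apply the Cauchy--Schwarz inequality on the first set and $g_k=\xi_k-A_k\Delta$ off it. This gives
\begin{align*}
\ip{\bar g}\Delta&\le-\frac{c_0}2\|\Delta\|^2+r\|\Delta\|+2\sqrt{\epsilon\chi}\,\Lambda\|\Delta\|\\
&\le-\frac{c_0}4\|\Delta\|^2+2r\|\Delta\|\le-\frac{c_0}8\|\Delta\|^2+\frac{8r^2}{c_0}.
\end{align*}
Since $2\eta\Lambda^2\le c_0(r^2+\|\Delta\|^2)/8$, it follows that
\[
\|\Delta+\eta H^{-1}\bar g\|_H^2\le\Big(1-\frac{\eta c_0}{8\chi}\Big)\|\Delta\|_H^2+\frac{17\eta r^2}{c_0}.
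\]
This holds for all $\beta$ on the same event, so
\[
\|\beta^{(J)}-\beta^*\|^2\le\chi e^{-cJ/\chi}\|\beta^{(0)}-\beta^*\|^2+C\chi r^2 .
\]

\emph{The pilot.} We have $N^{-1}\sum_kA_k\succeq(c_0/2)I$, so $\|\beta^{(0)}-\beta^*\|\le C\|N^{-1}\sum_k\xi_k\|$. By \eqref{eq:strong} and Markov's inequality, this is at most $Ce^t\sqrt d\,\rho_B$ outside a further event of probability $e^{-t}$. The choice of $J$ and the bound $r\le C\chi^{3/2}\rho_B$ give the claim. Finally, $\rho_B$ is bounded as in Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Lower Bounds and the Exact Rate of Huber Regression}\label{sec:lower}

The lower bounds use a simple class $\mathcal R(T,\delta,\sigma)$ of \emph{refresh chains}. The covariate $x$ is uniform on $\{\pm1\}^d$, and the law of $(x,y)$ satisfies \eqref{eq:cond} for some $\beta^*$. The first observation is drawn from this law. Each later observation is a fresh independent draw with probability $1/T$, and otherwise repeats its predecessor.

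These chains are reversible and uniformly ergodic, with $\lambda=1-1/T$. Their covariates are bounded and sub-Gaussian, with $\Sigma=I$ and $\nu=6$. They satisfy our assumptions and Assumptions 1--3 of \cite{gong}.

\begin{theorem}\label{th:lower}
Let $n\ge T(d+t)$. For every estimator $\hat\beta$ there is a chain in $\mathcal R(T,\delta,\sigma)$ such that
\[
\PP\Big\{\|\hat\beta-\beta^*\|\ge c_\delta\,\sigma\Big(\frac{T(d+t)}n\Big)^{\frac\delta{1+\delta}}\Big\}>e^{-t}.
\]
\end{theorem}
\begin{IEEEproof}
As in lower bounds for heavy-tailed means \cite{dllo}, the signal is carried by rare large responses. Rescale so that $\sigma=2$. Put $q=1/\gamma$, $\omega=c'T(d+t)/n$ and $r=\omega^\gamma$, where $c'\le1/2$ will depend only on $\delta$.

For $\mu\in\R$, define a law $F_\mu$ as follows. Let $j=\lfloor|\mu|/r\rfloor+1$ and $w_j=\min\{1,j^q\omega\}$. Let $R$ have mean $\mu$ and take values in $\operatorname{sign}(\mu)\{(j-1)r,jr\}$. Independently of $R$, set $y=R/w_j$ with probability $w_j$, and $y=0$ otherwise. Then $\E y=\mu$, and $F_0$ is the point mass at $0$. If $w_j=1$, then $|y-\mu|\le r\le1$. If $w_j<1$, then $|\mu|\le jr<1$ and $\E|y|^p\le w_j^{1-p}(jr)^p=1$. In both cases $\E|y-\mu|^p\le2^p$. Thus $y\mid x\sim F_{\ip x\beta}$ defines a chain $\PP_\beta$ in the class.

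The response is a fixed function of a label. The label is either ``zero'' or a triple consisting of $j$, a sign and a rounding direction. Let $F_*$ be the law of the response when ``zero'' has mass $1-\omega$ and each of the four labels with index $j\ge1$ has mass $\omega2^{-j-2}$. Comparing the laws of the labels gives
\[
\KL(F_\mu\|F_*)\le2\omega+\omega j^q\log(j^q2^{j+2}).
\]
For $\|\beta\|\le r$, the variable $\ip x\beta/r$ is $1$-sub-Gaussian. Hence $\E\KL(F_{\ip x\beta}\|F_*)$ and $\E w_j$ are both at most $C_\delta\omega$. Choose $c'$ so that $C_\delta c'\le1/100$. The number $m$ of fresh draws satisfies $\E m\le2n/T$.

Suppose first that $d\ge4t$. Let $\PP_*$ be the refresh chain with $y\sim F_*$ independent of $x$. Conditioning on the refresh times gives
\[
\KL(\PP_\beta\|\PP_*)\le C_\delta\omega\,\E m\le(d+t)/50\le d/40 .
\]
The ball of radius $r$ contains $2^d$ points at mutual distances at least $r/2$. By Fano's inequality, for one of them the error is at least $r/4$ with probability at least $1-(d/40+\log2)/(d\log2)>1/2>e^{-t}$.

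Suppose now that $d<4t$, and compare $\beta=0$ with $\beta=re_1$. Under the latter, $j=2$ always, and $w_2\le C_\delta\omega\le1/100$. All responses then vanish with probability
\[
\E(1-w_2)^m\ge e^{-2w_2\E m}\ge e^{-t/5}.
\]
Under $\PP_0$ all responses vanish surely, and the covariates have the same law. So the two laws have common mass at least $e^{-t/5}$. Under one of them, the error is at least $r/2$ with probability at least $e^{-t/5}/2>e^{-t}$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:lower} matches Theorem~\ref{th:main}(i) up to a factor depending only on $\delta$. For $T=1$ it has the independent rate of \cite{tlsj} and matches Theorem~\ref{th:main}(ii).
\end{remark}

To analyze the Huber estimator, we need to convert a gradient bound into an error bound.

\begin{lemma}\label{l:huber}
Suppose Assumptions~\ref{a1} and \ref{a2} hold and $n\ge C\nu^2T(d+t)$. Let $\beta^\circ$ be a fixed vector whose residual $\varepsilon^\circ=y-\ip x{\beta^\circ}$ satisfies $\PP\{|\varepsilon^\circ|\le\tau/2\mid x\}\ge1/2$. With probability at least $1-e^{-t}$,
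\[
\|\nabla L_\tau(\beta^\circ)\|<\frac\tau{256\sqrt\nu}\quad\Longrightarrow\quad\|\beta_\tau-\beta^\circ\|\le2^{13}\nu\|\nabla L_\tau(\beta^\circ)\| .
\]
\end{lemma}
\begin{IEEEproof}
Assumption~\ref{a2} implies $\E\min\{2\sqrt\nu|\ip xu|,\nu\}\ge1$ for unit $u$. So Proposition~\ref{p:design} applies to $\tilde x=x\ind\{|\varepsilon^\circ|\le\tau/2\}$ with $s=1$, $\kappa=1/(4\sqrt\nu)$, $\nu'=2\nu$ and $B=n$. It gives $n^{-1}\sum_i|\ip{\tilde x_i}u|\ge c_1\|u\|$ for all $u$, where $c_1=1/(64\sqrt\nu)$.

The quantity $(\varphi_\tau(b)-\varphi_\tau(b-z))z$ is nonnegative, and it is at least $\ell_{\tau/2}(z)$ when $|b|\le\tau/2$. Let $\Delta=\beta_\tau-\beta^\circ$. Using $\nabla L_\tau(\beta_\tau)=0$ and Jensen's inequality,
\[
\|\nabla L_\tau(\beta^\circ)\|\,\|\Delta\|\ge\frac1n\sum_i\ell_{\tau/2}(\ip{\tilde x_i}\Delta)\ge\ell_{\tau/2}(c_1\|\Delta\|)\ge\frac{c_1\|\Delta\|}2\min\Big\{c_1\|\Delta\|,\frac\tau2\Big\}.
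\]
If the gradient has norm less than $c_1\tau/4$, the minimum must equal $c_1\|\Delta\|$, and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{th:huber}
Let $\alpha=T(d+t\sqrt d)/n$.
\begin{itemize}
\item[(a)] Suppose Assumptions~\ref{a1} and \ref{a2} and condition \eqref{eq:cond} hold, $\|\Sigma^{-1/2}x\|\le L\sqrt d$ almost surely, and $\alpha\le c/(L\nu^2)$. For $\tau=\sigma\alpha^{-1/p}$, with probability at least $1-2e^{-t}$,
\[
\|\beta_\tau-\beta^*\|_\Sigma\le CL\nu\,\sigma\,\alpha^{\frac\delta{1+\delta}}.
\]
\item[(b)] Let $T\ge2$ and $\alpha\le c$. For every $\tau\in(0,\infty]$ there is a chain in $\mathcal R(T,\delta,\sigma)$ such that
\[
\PP\big\{\|\beta_\tau-\beta^*\|\ge c_\delta\,\sigma\,\alpha^{\frac\delta{1+\delta}}\big\}>e^{-t}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Rescale so that $\sigma=1$. Put $\tau_0=\alpha^{-1/p}$, so that $\tau_0\alpha=\tau_0^{-\delta}=\alpha^\gamma$.

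\emph{(a)} Here $\tau=\tau_0$, and necessarily $L\ge1$. Let $\zeta=\varphi_\tau(\varepsilon)x$, $R=L\tau\sqrt d$ and $v=\tau^{2-p}=\tau^2\alpha$. By \eqref{eq:cond},
\[
\|\zeta\|\le R,\qquad\|\E\zeta\|\le\tau\alpha,\qquad\E\zeta\zeta^\top\preceq vI .
\]
Take $K=t+\sqrt d$ and $f_\theta=\varphi_{2R}(\ip\zeta\theta)+\|\zeta\|^2/(4RK)$, so that $|f_\theta|\le3R$. For unit $u$ and $\theta=u+G/\sqrt K$, clipping changes $\ip\zeta\theta$ by at most
$(|\ip\zeta G|/\sqrt K-R)_+\le\ip\zeta G^2/(4RK)$. Therefore
\[
\ip\zeta u\le\E_Gf_\theta\le\ip\zeta u+\frac{\|\zeta\|^2}{2RK},\qquad
\E_G\,\pi f_\theta^2\le2v\Big(1+\frac dK\Big)+\frac{vd}{8K^2}\le5v\sqrt d .
\]
Apply Lemma~\ref{l:pb} with $B=1$ and $\eta=1/(6R)$, noting that $aK\le40\alpha/\sqrt d$. With probability at least $1-e^{-t}$,
\[
\|\nabla L_\tau(\beta^*)\|=\|\hat\pi\zeta\|\le\tau\alpha+\frac{vd}{2RK}+\frac{5v\sqrt d}{6R}+24RaK\le CL\tau\alpha .
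\]
Since $\PP\{|\varepsilon|>\tau/2\mid x\}\le4\alpha\le1/2$, Lemma~\ref{l:huber} with $\beta^\circ=\beta^*$ proves (a).

\emph{(b)} Put $A=2^{21}$. If $t\le5A^2\sqrt d$, then $d+t\sqrt d\le Cd$ and Theorem~\ref{th:lower} applies. So assume $t>5A^2\sqrt d$. Then
\begin{equation}\label{eq:regime}
Tt\sqrt d/n\ge\alpha/2,\qquad 5Td/n\le A^{-2}\alpha .
\end{equation}
Both examples below have $\beta^*=0$.

\emph{Thresholds $\tau\le\tau_0$ are biased.} Let $M=A\tau_0$ and $w=M^{-p}\in[A^{-2}\alpha,\alpha]$. Let $\iota$ be Bernoulli$(w)$ and independent of $x$. Set $y=\frac M2(\iota-w)x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. Condition \eqref{eq:cond} holds because $\|\iota-w\|_p\le2w^{1/p}$.

At $\beta^\circ=-\frac{Mw}2e_1$ the residual is $\frac M2\iota x^{(1)}$. By Lemma~\ref{l:mom}, applied to each coordinate, and by \eqref{eq:regime},
\[
\E\|\nabla L_\tau(\beta^\circ)\|\le\tau\,\E\Big\|\frac1n\sum_i\iota_ix_i^{(1)}x_i\Big\|\le\tau\Big(w+\sqrt{\frac{5Tdw}n}\Big)\le2\tau w .
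\]
So the gradient has norm at most $8\tau w$ with probability at least $3/4$. Lemma~\ref{l:huber} with $\nu=6$ then gives $\|\beta_\tau-\beta^\circ\|\le2^{19}\tau_0w$, whereas $\|\beta^\circ\|=2^{20}\tau_0w$. Hence $\|\beta_\tau\|\ge2^{19}\tau_0w\ge c\alpha^\gamma$ with probability at least $3/4-e^{-t}>e^{-t}$.

\emph{Thresholds $\tau>\tau_0$ are misled by one long visit.} Let $M=(n/T)^{1/p}$, so that $M\ge\max\{\tau_0,\sqrt d\}$. Let $y$ be independent of $x$, equal to each of $\pm M$ with probability $T/(2n)$, and $0$ otherwise. Again \eqref{eq:cond} holds. Put $k=\lceil Tt/4\rceil\le n/2$.

For $i\le n/2$, consider the event that the only fresh draw with $y\ne0$ occurs at time $i$, and that the next $k-1$ steps are repetitions. Since $T\ge2$, its probability is at least
\[
\frac1n\Big(1-\frac1T\Big)^{k-1}\Big(1-\frac Tn\Big)\Big(1-\frac1n\Big)^n\ge\frac{e^{-t/2}}{8n}.
\]
These events are disjoint, so their union has probability at least $e^{-t/2}/24$. On the union, a set $\mathcal I$ of at least $k$ indices carries a single observation $(x_0,y_0)$, and all other responses vanish. Changing the sign of this observation does not affect $L_\tau$, so assume $y_0=M$.

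Put $u=x_0/\sqrt d$. The fresh covariates are independent of the refresh times and the responses. By Markov's inequality, $\sum_{i\notin\mathcal I}\ip{x_i}u^2\le2n$ therefore holds with conditional probability at least $1/2$. The resulting event has probability at least $e^{-t/2}/48>e^{-t}$, and we work on it.

If $\ip{x_0}{\beta_\tau}\ge M/2$, then $\|\beta_\tau\|\ge M/(2\sqrt d)\ge1/2$, which suffices. Otherwise,
\[
F:=|\mathcal I|\sqrt d\,\varphi_\tau(M-\ip{x_0}{\beta_\tau})\ge k\sqrt d\,\tau_0/2 .
\]
With $\psi_i=\varphi_\tau(\ip{x_i}{\beta_\tau})$, the first-order condition reads $Fu=\sum_{i\notin\mathcal I}\psi_ix_i$. Its inner product with $\beta_\tau$ gives $\sum_{i\notin\mathcal I}\psi_i^2\le F\|\beta_\tau\|$. Its inner product with $u$ gives $F^2\le2n\sum_{i\notin\mathcal I}\psi_i^2$. Combining these with \eqref{eq:regime},
\[
\|\beta_\tau\|\ge\frac F{2n}\ge\frac{Tt\sqrt d\,\tau_0}{16n}\ge\frac{\alpha^\gamma}{32}.
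\]
This completes the proof.
\end{IEEEproof}

\begin{remark}
For $t\le\sqrt d$, part (a) improves the dependence on $\lambda$ in \eqref{eq:old} to the minimax one for the Huber estimator itself. For $\lambda=1/2$ and $t=d$, the lower bound (b) exceeds both \eqref{eq:old} and Theorem~\ref{th:main}(i) by a factor of order $d^{\gamma/2}$. So \eqref{eq:old} cannot hold, with constants independent of $d$ and $t$, for all chains satisfying Assumptions 1--3 of \cite{gong}.

The step affected is Proposition 1 of that paper. It applies a Bernstein inequality for bounded functions to $\varphi_\tau(\varepsilon)\ip xu$ with a bound of order $\tau$, although this function can be as large as $\tau\sqrt d$. Sub-Gaussian tails make up the difference for independent data, but not for a chain that can remain at one state. Refresh chains are not generated by the sampler of \cite{gong}, but the proof there uses only the stated assumptions.
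\end{remark}

\section{Discussion and Future Research}\label{sec:dis}

We have determined the minimax deviation rate of heavy-tailed linear regression on a Markov sample, attained it without knowledge of the dependence or the tails, and found the exact loss incurred by Huber regression. The study is theoretical, and the constants have not been optimized.

As in \cite{gong}, centering of the errors under the invariant law is a hypothesis. A sampler whose acceptance rule uses the responses can violate it. In that case our bounds concern the coefficient $\Sigma^{-1}\E_\pi[yx]$, which may differ from the coefficient of the full data. We do not know how to minimize $\mathcal C$ in polynomial time. Algorithm~\ref{alg} needs the matrix $H$, and we have not proved part (iii) of Theorem~\ref{th:main} for it. Theorem~\ref{th:huber}(b) covers deterministic thresholds only. Data-driven thresholds and sparse models remain to be studied.

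\begin{thebibliography}{99}
\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{szf} Q. Sun, W.-X. Zhou, and J. Fan, ``Adaptive Huber regression,'' \emph{J. Amer. Statist. Assoc.}, vol. 115, 2020.
\bibitem{tlsj} A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson, ``Optimal linear regression without a variance,'' arXiv:2611.27983, 2026.
\bibitem{fgj} J. Fan, Y. Guo, and B. Jiang, ``Adaptive Huber regression on Markov-dependent data,'' arXiv:1904.09027, 2019.
\bibitem{gong} T. Gong, Y. Dong, H. Chen, B. Dong, and C. Li, ``Markov subsampling based on Huber criterion,'' arXiv:2112.06134, 2021.
\bibitem{bjnnw} G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu, ``Least squares regression with Markovian data: Fundamental limits and algorithms,'' arXiv:2006.08916, 2020.
\bibitem{ztpm} I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, ``The noise level in linear regression with dependent data,'' arXiv:2305.11165, 2023.
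\bibitem{lt} A. Lovas and M. Tukora, ``Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means,'' arXiv:2610.15974, 2026.
\bibitem{chat} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876, 2023.
\bibitem{kunsch} H. R. K\"unsch, ``The jackknife and the bootstrap for general stationary observations,'' \emph{Ann. Statist.}, vol. 17, 1989.
\bibitem{lm} G. Lugosi and S. Mendelson, ``Risk minimization by median-of-means tournaments,'' \emph{J. Eur. Math. Soc.}, vol. 22, 2020.
\bibitem{ll} G. Lecu\'e and M. Lerasle, ``Robust machine learning by median-of-means: Theory and practice,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{dl} J. Depersin and G. Lecu\'e, ``Robust sub-Gaussian estimation of a mean vector in nearly linear time,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{dep} J. Depersin, ``A spectral algorithm for robust regression with subgaussian rates,'' arXiv preprint, 2020.
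\bibitem{jsf} B. Jiang, Q. Sun, and J. Fan, ``Bernstein's inequality for general Markov chains,'' arXiv:1805.10721, 2018.
\bibitem{hl} D. Huang and X. Li, ``Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof,'' arXiv:2408.04930, 2024.
\bibitem{zhu} J.-X. Zhu, ``Bernstein-type inequalities for Markov processes via resolvent estimates,'' arXiv:2611.21444, 2026.
\bibitem{ggw} F. Gao, A. Guillin, and L. Wu, ``Bernstein-type concentration inequalities for symmetric Markov processes,'' \emph{Theory Probab. Appl.}, vol. 58, 2014.
\bibitem{cg} O. Catoni and I. Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' arXiv:1712.02747, 2017.
\bibitem{men} S. Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{vbe} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
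\bibitem{dllo} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Ann. Statist.}, vol. 44, 2016.
\end{thebibliography}
\end{document}
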